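# A Short Proof for the Constrained Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

This note concerns a minimization problem studied by Gander, Golub and von Matt [3]. Its data are the real quantities

- $A$: a symmetric matrix of order $n+m$, with $n>0$,
- $N$: an $(n+m)$-by-$m$ matrix of rank $m$,
- $t$: an $m$-vector satisfying $\|(N^T)^+t\|<1$,

and one seeks all $x$ with

$$x^TAx=\min,\qquad N^Tx=t,\qquad x^Tx=1. \tag{1}$$

The main result of [3] is that the solutions are obtained from the smallest eigenvalue of a quadratic eigenvalue problem. It consists of Theorems 5.1–5.3 there and the three-case conclusion drawn from them. We prove all of it, under the assumptions above and no others. The conclusion is Theorem 4.3 below. It includes the later addition that the leftmost eigenvalue in the complex plane is real (cf. [1,5,6,9]).

The usual proofs analyze a rational function, the secular function, and treat separately the case in which the multiplier is an eigenvalue of the reduced matrix [1,3,9]. We use one identity instead. At a stationary point, the matrix of the quadratic eigenvalue problem factors as $H\Pi H$, where $H$ is symmetric and $\Pi$ is the orthogonal projector onto a hyperplane. This product is singular, so the multiplier is an eigenvalue. It is also positive semidefinite, and at a minimizer this excludes all eigenvalues further to the left.

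Sections 2 and 3 are classical and are proved here for completeness. The new argument is in Section 4, and Section 5 compares it with earlier ones.

## 2 PROBLEM SIMPLIFICATION

### 2.1 Removing the Linear Constraint

Put $x_0:=(N^T)^+t$, and let the $n$ columns of $W$ be an orthonormal basis of the null space $\mathcal N(N^T)$. The solutions of $N^Tx=t$ are the vectors $x=x_0+Wz$, and $W^Tx_0=0$. Define, as in [3],

$$C:=W^TAW,\qquad b:=-W^TAx_0,\qquad s:=\sqrt{1-x_0^Tx_0}>0 .$$

Up to the constant $x_0^TAx_0$ in the objective, (1) becomes

$$F(z):=z^TCz-2b^Tz=\min,\qquad z^Tz=s^2. \tag{2}$$

From now on $C$ may be any real symmetric matrix of order $n\ge 1$, $b$ any real vector (zero included), and $s$ any positive number. We write $C_\lambda:=C-\lambda I$ and denote the smallest eigenvalue of $C$ by $\delta_1$. For real $\lambda$, the matrix $C_\lambda$ is positive semidefinite exactly when $\lambda\le\delta_1$.

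### 2.2 Stationary Points

The *Lagrange equations* of (2) are

$$C_\lambda z=b,\qquad z^Tz=s^2. \tag{3}$$

A real $\lambda$ for which they have a real solution $z$ is called a *multiplier*. The following optimality condition is that of Gay [4] and Sorensen [7], and the proof is the standard one.

**LEMMA 2.1.** There is a multiplier $\mu\le\delta_1$ such that the minimizers of (2) are exactly the solutions of (3) for $\lambda=\mu$.

**PROOF.** By compactness, (2) has a minimizer $z$. Since $z\ne0$, Lagrange's rule gives a real $\mu$ with $C_\mu z=b$. Substituting this for $b$, we get

$$0\le F(w)-F(z)=(w-z)^TC_\mu(w-z)\qquad\text{whenever } w^Tw=s^2. \tag{4}$$

If $v^Tz\neq0$, the choice $w=z-2(v^Tz/v^Tv)\,v$ shows that $v^TC_\mu v\ge0$. Such vectors $v$ are dense, so $C_\mu$ is positive semidefinite. Hence $F(w)=F(z)$ in (4) if and only if $C_\mu(w-z)=0$, that is, $C_\mu w=b$. □

## 3 SOLVABILITY

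Fix a real $\lambda$ and put $u:=C_\lambda^+b$.

**LEMMA 3.1.** If $C_\lambda u\ne b$, then (3) has no solution. Otherwise its solutions are the vectors

$$z=u+\xi,\qquad \xi\in\mathcal N(C_\lambda),\qquad \xi^T\xi=s^2-u^Tu .$$

**PROOF.** The vector $C_\lambda u$ is the orthogonal projection of $b$ onto the range of $C_\lambda$, so $C_\lambda z=b$ is consistent exactly when $C_\lambda u=b$. Its solutions are then $u+\xi$ with $\xi\in\mathcal N(C_\lambda)$. Since $u\perp\mathcal N(C_\lambda)$, we have $z^Tz=u^Tu+\xi^T\xi$. □

In particular, let $\lambda$ be an eigenvalue of $C$ of multiplicity $k$, and let $C_\lambda u=b$. There is no solution if $\|u\|>s$, the single solution $u$ if $\|u\|=s$, and a $(k-1)$-dimensional sphere of solutions if $\|u\|<s$. This gives Theorem 5.3 of [3].

## 4 QUADRATIC EIGENVALUE PROBLEM

The eigenvalue problem introduced in [3] is

$$T(\lambda)\gamma=0,\quad \gamma\neq0,\qquad\text{where}\quad T(\lambda):=C_\lambda^2-\frac1{s^2}\,bb^T. \tag{5}$$

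Its eigenvalues $\lambda$ and eigenvectors $\gamma$ may be complex.

### 4.1 Factorization

Whenever $C_\lambda z=b$, we have $bb^T=C_\lambda zz^TC_\lambda$, and therefore

$$\boxed{\;T(\lambda)=C_\lambda\,\Pi\,C_\lambda,\qquad \Pi:=I-\frac1{s^2}\,zz^T.\;} \tag{6}$$

A null vector of $\Pi$ must be a multiple of $z$, so $\Pi$ is singular exactly when $z^Tz=s^2$. This yields Theorems 5.1 and 5.2 of [3] together.

**THEOREM 4.1.** Every multiplier is an eigenvalue of (5). Conversely, if $\lambda$ is an eigenvalue of (5) but not of $C$, then $z=C_\lambda^{-1}b$ satisfies (3).

**PROOF.** If (3) holds, the factor $\Pi$ in (6) is singular, hence so is $T(\lambda)$. If $T(\lambda)$ is singular and $C_\lambda$ is not, then (6) with $z=C_\lambda^{-1}b$ forces $\Pi$ to be singular. □

### 4.2 The Smallest Eigenvalue

Now let $\mu$ be any multiplier with $\mu\le\delta_1$.

**THEOREM 4.2.** Every eigenvalue $\lambda\ne\mu$ of (5) satisfies $\operatorname{Re}\lambda>\mu$.

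**PROOF.** Let $z$ solve (3) for $\mu$, so that $\Pi$ is an orthogonal projector. With $\tau:=\lambda-\mu\neq0$, the factorization (6) at $\mu$ gives

$$T(\lambda)=\tau^2I-2\tau C_\mu+C_\mu\Pi C_\mu .$$

For a unit vector $\gamma$ with $T(\lambda)\gamma=0$ it follows that

$$\tau^2-2h\tau+q=0,\qquad h:=\gamma^*C_\mu\gamma\ge0,\qquad q:=\|\Pi C_\mu\gamma\|^2\ge0. \tag{7}$$

If $h$ were zero, semidefiniteness would give $C_\mu\gamma=0$, hence $q=0$ and $\tau=0$. So $h>0$. Dividing (7) by $\tau$ and taking real parts, we obtain

$$\left(1+q/|\tau|^2\right)\operatorname{Re}\tau=2h>0. \qquad\square$$

The main theorem follows.

**THEOREM 4.3.** Let $C$ be real symmetric, $b$ real and $s>0$. Then (5) has a real eigenvalue $\mu\le\delta_1$, and all its other eigenvalues have real part greater than $\mu$. This $\mu$ is the smallest multiplier, and the minimizers of (2) are exactly the solutions of (3) for $\lambda=\mu$. With $u:=C_\mu^+b$ we have $C_\mu u=b$, and exactly one of the following holds:

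1. $\mu<\delta_1$. Then $u=C_\mu^{-1}b$ is the only minimizer.
2. $\mu=\delta_1$ and $\|u\|=s$. Then $u$ is the only minimizer.
3. $\mu=\delta_1$ and $\|u\|<s$. Then the minimizers are the vectors $u+\xi$ with $C\xi=\delta_1\xi$ and $\xi^T\xi=s^2-u^Tu$.

For $C$, $b$, $s$ as in Section 2.1, the solutions of (1) are the vectors $x_0+Wz$ with $z$ a minimizer of (2).

**PROOF.** Take $\mu$ from Lemma 2.1. It is an eigenvalue by Theorem 4.1, and the leftmost one by Theorem 4.2. All multipliers are eigenvalues, so $\mu$ is the smallest multiplier. Since (3) is solvable for $\mu$, Lemma 3.1 gives $C_\mu u=b$, $\|u\|\le s$ and the three cases. The last assertion is the reduction of Section 2.1. □

Theorems 4.1 and 4.2 also show that $\mu$ is the *only* multiplier in $(-\infty,\delta_1]$. By Lemma 3.1, therefore, $\mu=\delta_1$ if and only if $b$ lies in the range of $C_{\delta_1}$ and $\|C_{\delta_1}^+b\|\le s$. Otherwise $\mu$ is the unique root below $\delta_1$ of the secular equation $b^TC_\lambda^{-2}b=s^2$. Thus the solvability criterion in Section 3 of [3], on which the original proof rests, is here a corollary.

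### 4.3 Linear Form

The ordinary eigenvalue problem of [3],

$$\begin{bmatrix} C & -I\\ -s^{-2}bb^T & C\end{bmatrix}\begin{bmatrix}\gamma\\ \eta\end{bmatrix}=\lambda\begin{bmatrix}\gamma\\ \eta\end{bmatrix}, \tag{8}$$

says that $\eta=C_\lambda\gamma$ and $T(\lambda)\gamma=0$. It therefore has the same eigenvalues as (5), and $\mu$ is its leftmost eigenvalue.

## 5 COMPARISON WITH EARLIER PROOFS

The proof in [3] diagonalizes $C$ and locates the smallest multiplier by a case analysis of the secular function. It refers to [2] for the fact that this multiplier gives the minimum. It then constructs an eigenvector of (5) in two different ways, according to whether the multiplier is an eigenvalue of $C$. Zhou, Bai and Li [9, Lemmas 2.1 and 2.4–2.6] carry out this plan in full detail, with four cases for the secular function and two for the eigenvector.

Adachi, Iwata, Nakatsukasa and Takeda [1] start from the optimality conditions, here Lemma 2.1. They express the determinant of their pencil through the secular function, study the real and nonreal zeros of that function, and deal separately with a singular $C_\lambda$ (see also [6]). Lampe and Voss [5] obtain the extreme real eigenvalue from a variational principle for nonlinear eigenvalue problems.

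Our proof shares only the elementary Lemmas 2.1 and 3.1 with these approaches, and replaces the remaining analysis by (6) and (7). It needs no secular function, determinant formula, comparison of objective values at different multipliers, or variational principle. Real and nonreal eigenvalues are excluded by the same equation. The cases $\mu<\delta_1$ and $\mu=\delta_1$ are distinguished only when the minimizers are listed.

Passing to a scalar quadratic as in (7) is the standard stability argument for damped vibrations [8], and such quadratics underlie [5] as well. For invertible $C_\lambda$, taking determinants in (6) gives the formula used in [1]. The step we have not seen elsewhere is to use (6) itself at a stationary point. There it requires no inverse, and it shows at once that $T(\mu)$ is singular and positive semidefinite.

## REFERENCES

[1] S. ADACHI, S. IWATA, Y. NAKATSUKASA AND A. TAKEDA, *Solving the Trust-Region Subproblem by a Generalized Eigenvalue Problem*, SIAM J. Optim., 27 (2017), pp. 269–291.

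[2] W. GANDER, *Least Squares with a Quadratic Constraint*, Numer. Math., 36 (1981), pp. 291–307.

[3] W. GANDER, G. H. GOLUB AND U. VON MATT, *A Constrained Eigenvalue Problem*, Report 92, Institut für Informatik, ETH Zürich, 1988; also Linear Algebra Appl., 114/115 (1989), pp. 815–839. Numbering follows the report.

[4] D. M. GAY, *Computing Optimal Locally Constrained Steps*, SIAM J. Sci. Stat. Comput., 2 (1981), pp. 186–197.

[5] J. LAMPE AND H. VOSS, *On a Quadratic Eigenproblem Occurring in Regularized Total Least Squares*, Comput. Statist. Data Anal., 52 (2007), pp. 1090–1102.

[6] N. RONTSIS, P. J. GOULART AND Y. NAKATSUKASA, *An Active-Set Algorithm for Norm Constrained Quadratic Problems*, arXiv:1906.04022, 2019.

[7] D. C. SORENSEN, *Newton's Method with a Model Trust Region Modification*, SIAM J. Numer. Anal., 19 (1982), pp. 409–426.

[8] F. TISSEUR AND K. MEERBERGEN, *The Quadratic Eigenvalue Problem*, SIAM Review, 43 (2001), pp. 235–286.

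[9] Y. ZHOU, Z. BAI AND R.-C. LI, *Linear Constrained Rayleigh Quotient Optimization: Theory and Algorithms*, arXiv:1911.02770, 2019.
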